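# A crossing rule for singular values, and the multiplicities attainable in inverse singular value problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear space of real $m\times n$ matrices, $m\ge n$, can be if no nonzero member has a singular value of multiplicity $s$ or more. The matrices to be avoided have codimension $s(s+1)/2-1$. We prove that the largest dimension is nevertheless $(1+o(1))(s-1)(m-n+s)$ as $(m-n+s)/\log m\to\infty$. The error is $O(s\log m)$ if $m=n$, if $s$ is odd and $n\ge s+3$, or if $n\ge 20s\log_2(2m)$. For a cluster at a prescribed position, we determine the dimension up to a factor $4$ and a term $O(s\log m)$ in general, up to $O(\log m)$ when $s=2$, and exactly for infinitely many sizes. These dimensions are the numbers of parameters at which the corresponding multiplicities become attainable in almost every affine family. The proofs use Euler classes in complex cobordism.

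**Keywords.** Inverse singular value problem, multiple singular values, crossing rule, complex cobordism

**AMS subject classification.** 15A18, 15A29, 65F18, 55N22

## 1 Introduction

Let $m\ge n\ge2$. For $A\in\mathbb R^{m\times n}$, write $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ for the singular values of $A$, and put $\sigma_{n+1}(A):=0$. Given $A_0,\dots,A_d\in\mathbb R^{m\times n}$, consider the family

$$A(\mathbf c):=A_0+\sum_{j=1}^d c_jA_j,\qquad \mathbf c\in\mathbb R^d. \tag{1.1}$$

The inverse singular value problem (ISVP) asks for a member of this family with prescribed singular values $\sigma_1^*\ge\dots\ge\sigma_n^*$. Chu [6] posed it with $d=n$. Shen, Hu, Li and Yao [20] studied Newton-type methods for square matrices and data of the form

$$\sigma_1^*=\dots=\sigma_s^*>\sigma_{s+1}^*>\dots>\sigma_{n-r}^*>\sigma_{n-r+1}^*=\dots=\sigma_n^*=0. \tag{1.2}$$

Their analysis starts from a solution that is assumed to exist, and they recall Chu's remark that degenerate matrices seem hard to reach inside a generic family. This raises a prior question. How many parameters does a family need before it must contain a matrix with the prescribed multiplicities?

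The *pattern* of $A$ is the set of $l\in\{1,\dots,n\}$ with $\sigma_l(A)=\sigma_{l+1}(A)$. It records both multiple and zero singular values. For a nonempty set $\Gamma\subset\{1,\dots,n\}$, let $\mu_\Gamma$ be the largest dimension of a subspace of $\mathbb R^{m\times n}$ in which no nonzero matrix has a pattern containing $\Gamma$. Section 5 shows that almost every family (1.1) attains the pattern $\Gamma$ if and only if $d\ge\mu_\Gamma$.

For $2\le s\le n$ and $1\le i\le n-s+1$, put

$$\mu_i(s):=\mu_{\{i,\dots,i+s-2\}}.$$

This is the largest dimension of a space that avoids $\sigma_i=\dots=\sigma_{i+s-1}$. Let $\mu(s)$ be the largest dimension of a space that avoids this for all $i$ simultaneously.

The crossing rule of von Neumann and Wigner [17], which also underlies the parameter counts in [11], assigns codimension $s(s+1)/2-1$ to a cluster of size $s$. Whether real families are *forced* to have such crossings has been studied mainly for eigenvalues of symmetric matrices. Lax [15] and Friedland, Robbin and Sylvester [12] treated double eigenvalues, and Friedland and Loewy [10] treated the largest eigenvalue. Falikman, Friedland and Loewy [8] showed that the codimension gives the exact answer when a certain determinantal variety has odd degree. The orders for which this happens were determined in [9].

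For singular values, the earlier results known to us concern the value zero, that is, spaces of matrices of large or constant rank [1, 4, 5, 8, 9, 14, 16, 18].

The aim of this paper is to find the crossing rule for singular values. Throughout,

$$L:=\log_2(2m).$$

Our main result (Theorem 3.1) is that

$$(s-1)(m-n+s)\le\mu(s)\le\mu_{n-s+1}(s)\le(s-1)(m-n+s+90L), \tag{1.3}$$

where the last inequality requires that $s$ be odd and $n\ge s+3$, or that $n\ge20sL$. Without these restrictions we prove that $\mu(s)\sim(s-1)(m-n+s)$ as $(m-n+s)/L\to\infty$ (Theorem 3.2).

Thus, for square matrices and $s\gg\log n$, the true count is asymptotically twice the codimension. For rectangular matrices it grows linearly with $m-n$, although the codimension does not depend on $m$ or $n$. Section 4 treats clusters at other positions, and Section 5 returns to the ISVP.

The lower bound in (1.3) is elementary. For the upper bound, a space without a bottom cluster of size $s$ gives a family of matrices whose nullity stays between $1$ and $s-1$. We localize the Euler class that detects nullity $s-1$. Because every matrix in the family is singular, this class vanishes after a suitable pullback, and so it is annihilated by a class of degree only $O(s)$. A computation with a formal group law then bounds the dimension.

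The use of cobordism Euler classes on products of real projective spaces comes from work of Astey [3] and Davis [7]. The use of characteristic classes of kernel and cokernel bundles is standard for spaces of constant rank [16, 22, 23].

## 2 Preliminaries

Let $\nu(a)$ be the exponent of $2$ in an integer $a$, with $\nu(0)=\infty$. Put $\Lambda:=\operatorname{lcm}(1,\dots,2m)$. Then $\nu(\Lambda)\le L$ and $L\ge2$. The first lemma collects classical facts about binomial coefficients.

**Lemma 2.1.**

(i) *If $1\le j\le h$, then $\nu\binom hj\le\max_{0\le r<j}\nu(h-r)\le\log_2h$.*

(ii) *Let $\rho$ be a power of two dividing $h$ and $\alpha$, where $0\le\alpha\le h$. If $0<|j-\alpha|<\rho$, then $\nu\binom hj>\nu\binom h\alpha$.*

(iii) *If $0\le r\le h$, then $\det\left[\binom h{r+b-a}\right]_{a,b=1}^k$ is nonzero and has valuation at most $k\log_2(h+k)$.*

*Proof.* (i) We have

$$\nu\binom hj=\sum_{a\ge1}\left(\lfloor h/2^a\rfloor-\lfloor(h-j)/2^a\rfloor-\lfloor j/2^a\rfloor\right).$$

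Each term is $0$ or $1$, and it is $0$ if $(h-j,h]$ contains no multiple of $2^a$.

(ii) By symmetry we may take $j=\alpha+r\le h$ with $0<r<\rho$. The quotient $\binom hj/\binom h\alpha=\prod_{a=1}^r(h-\alpha-a+1)/(\alpha+a)$ has valuation $\nu(h-\alpha)-\nu(r)>0$.

(iii) By MacMahon's formula [13], the determinant equals $\prod_{j=0}^{k-1}\binom{h+j}r\big/\binom{r+j}r$. Now apply (i). □

We use the following standard facts about complex cobordism $MU^*$; see [2, Part II]. The coefficient ring lies in even degrees. Complex bundles have Thom classes and Chern classes, which satisfy the Whitney formula, the projective bundle theorem and the splitting principle. The Euler class $e(E)$ is the top Chern class. For line bundles,

$$c_1(H\otimes H')=c_1(H)+_Fc_1(H'),$$

where $F$ is a formal group law. By Quillen's theorem, every one-dimensional commutative formal group law over a commutative ring is obtained from $F$ by a ring homomorphism. We write $\iota(z)$ for the formal inverse, $z-_Fz':=z+_F\iota(z')$, and $[2](z):=z+_Fz$.

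**Lemma 2.2.** *Let $T$ be a compact manifold with boundary. For each of the following bundles $T'\to T$, let $\mathcal K$ be the kernel of $MU^*(T,\partial T)\to MU^*(T',\partial T')$.*

(i) *If $T'$ is the sphere bundle of a complex bundle $E$, then $\mathcal K=e(E)\,MU^*(T,\partial T)$.*

(ii) *Let $H$ be a complex line bundle with $c_1(H)=z$. Let $Q$ be a real bundle of rank at least $2$ with $e(H\otimes Q_{\mathbb C})=0$. If $T'$ is the bundle of real-linear isometric embeddings $H^*\to Q$, then $[2](z)\,\mathcal K=0$.*

(iii) *Let $G$ be a real bundle with $G\oplus E_1\cong E_2\oplus\mathbb R$, where $E_1,E_2$ are complex. If $T'$ is the sphere bundle of $G$, then $2\mathcal K=0$.*

*Proof.* Assertion (i) is the Gysin sequence.

(ii) Let $T''$ be the sphere bundle of $H\otimes Q_{\mathbb C}=\operatorname{Hom}_{\mathbb C}(H^*,Q_{\mathbb C})$. By (i), pullback to $T''$ is injective. To $\varphi\in T''$ assign the quadratic form $\mathbf z\mapsto\varphi(\mathbf z)^T\varphi(\mathbf z)$. This is a section of $H^{\otimes2}$. It vanishes exactly when $\operatorname{Re}\varphi$ is conformal, so its zero set is a copy of $T'$.

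A class in $\mathcal K$ vanishes on a tubular neighborhood of $T'$ in $T''$, relative to the boundary. The class $e(H^{\otimes2})=[2](z)$ vanishes on $T''\setminus T'$. Their product is therefore zero on $T''$, and hence on $T$.

(iii) The isomorphism gives $G$ a Thom class $\tau$ with $\tau\,\tau_{E_1}=\tau_{E_2}\tau_{\mathbb R}$. Multiplication by $-1$ fixes the Thom class of a complex bundle and changes the sign of $\tau_{\mathbb R}$. It therefore changes the sign of $\tau$. Restriction to the zero section gives $2e(G)=0$, and the Gysin sequence gives the claim. □

Our computations take place in the ring

$$D:=\mathbb Z_2[[x,y]]\big/\big(2-xy(x+y)\big),$$

where $\mathbb Z_2$ denotes the $2$-adic integers. This is a regular local ring with maximal ideal $(x,y)$ and associated graded ring $\mathbb F_2[x,y]$. We equip $D$ with the formal group law of the curve

$$Y^2+uXY+Y=X^3,\qquad u:=x^2+xy+y^2.$$

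This curve and its $2$-torsion are familiar in homotopy theory; see [19]. For power series over $D$, the symbol $\simeq$ means equality up to a unit. Put $\theta(z):=z\,\iota(z)=-z^2+\cdots$.

**Lemma 2.3.** *Over $D$ the following hold.*

(i) $\theta(z)-\theta(z')\simeq(z+_Fz')(z-_Fz')$.

(ii) $\theta'(z)\simeq[2](z)\simeq z(z-x)(z-y)(z+x+y)$.

(iii) *For $c\in\{0,x,y,-x-y\}$, we have $[2](c)=0$, $z+_Fc\simeq z-c$ and $(z-c)^2\simeq\theta(z)-c^2$.*

*Proof.* The series $z-_Fz'$ vanishes at $z=z'$ and has linear part $z-z'$. Hence $z-_Fz'\simeq z-z'$ and $z+_Fz'\simeq z-\iota(z')$.

The series $\theta(z)-\theta(z')$ vanishes at $z=z'$ and at $z=\iota(z')$. Since $D[[z']]$ is a domain, it is divisible by $(z-z')(z-\iota(z'))$, and the quotient has constant term $-1$. This proves (i). Dividing by $z-z'$ and putting $z'=z$ gives $\theta'(z)\simeq z-\iota(z)\simeq[2](z)$.

By [21, Section IV.1], $\iota(z)=-z/(1-uz-\omega)$, where the series $\omega=z^3+\cdots$ satisfies $\omega(1-uz-\omega)=z^3$. Therefore

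$$z-\iota(z)\simeq z(2-uz-\omega)(1+\omega)=z(z^3-uz+2)=z(z-x)(z-y)(z+x+y).$$

This proves (ii). It also shows that $\iota(c)=c$ for the four values of $c$, and (iii) follows. □

For $\varepsilon\in\{0,1\}$, consider

$$\mathcal X=\mathbb{RP}^{2K-1}\times(\mathbb{CP}^{2N-1})^k\times(\mathbb{RP}^{2N-1})^\varepsilon. \tag{2.1}$$

Let $\xi$ and $\lambda$ be the tautological real line bundles on the first and last factors. Let $H_1^*,\dots,H_k^*$ be the tautological complex line bundles on the middle factors. Put $y=c_1(\xi_{\mathbb C})$, $x=c_1(\lambda_{\mathbb C})$ and $z_a=c_1(H_a)$. When $\varepsilon=0$, the bundle $\lambda$ and the class $x$ are absent.

**Lemma 2.4.** *If a power series in these classes vanishes in $MU^*(\mathcal X)$, then its image in $D[[z_1,\dots,z_k]]$ lies in the ideal $(y^K,\varepsilon x^N,z_1^{2N},\dots,z_k^{2N})$.*

*Proof.* The space $\mathbb{RP}^{2K-1}$ is the circle bundle over $\mathbb{CP}^{K-1}$ with Euler class $[2](y)$, and similarly for the last factor. Start from the product of complex projective spaces, whose cobordism is a truncated polynomial ring in even degrees.

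By the Gysin sequence, the even cobordism of the first circle bundle is the quotient of this ring by $[2](y)$. If $\varepsilon=1$, the kernel of the pullback to the second circle bundle is generated, in even degrees, by $[2](x)$. Both series vanish in $D$ by Lemma 2.3. □

The last lemma converts such ideal memberships into bounds on $K$.

**Lemma 2.5.** *Let $\Psi\in\mathbb Z[x,y]$ be homogeneous of degree $g$, of degree at most $\gamma$ in $x$, and with a coefficient of valuation at most $v$.*

(i) *If $\Psi\in(y^K)$ in $D$, then $K\le g+2v$.*

(ii) *Let $\rho\le N\le M$, where $\rho$ is a power of two. Put $h:=\rho\lceil M/\rho\rceil$ and $\alpha:=\rho\lfloor N/\rho\rfloor-\rho$. Suppose that*

$$(x-y)^M\Psi\in(x^N,y^K)\ \text{ in }D,\qquad \gamma+2v+2\nu\binom h\alpha<\rho.$$

*Then $K<M-N+g+4\rho$.*

*Proof.* Write $\Psi=2^{v'}\Psi_0$, where $v'\le v$ and the reduction $\bar\Psi_0$ modulo $2$ is nonzero. The initial form of $\Psi$ in $\mathbb F_2[x,y]$ is $(xy(x+y))^{v'}\bar\Psi_0$. Its degree in $y$ is at most $g+2v$, which proves (i).

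For (ii), we may assume that $\gamma\le g$. Suppose that $K\ge M-N+g+4\rho$. Since $\alpha+\rho\le N$ and $h-\alpha<M-N+3\rho$, we have

$$(x-y)^h\Psi\in I:=(x^{\alpha+\rho},\,y^{h-\alpha+g-\gamma+\rho}).$$

Expand $(x-y)^h$. Because $y^{g-\gamma}$ divides $\Psi$, the terms $x^jy^{h-j}\Psi$ with $|j-\alpha|\ge\rho$ lie in $I$. Hence so does the sum of the remaining terms. By Lemma 2.1(ii), that sum has initial form

$$(xy(x+y))^{v'+\nu\binom h\alpha}\,x^\alpha y^{h-\alpha}\,\bar\Psi_0\ne0.$$

By the assumed inequality, every monomial of this form has degree less than $\alpha+\rho$ in $x$ and less than $h-\alpha+g-\gamma+\rho$ in $y$.

However, the initial ideal of $(x^a,y^b)\subset D$ is $(x^a,y^b)\subset\mathbb F_2[x,y]$, since it contains the latter ideal and both have colength $ab$. This is a contradiction. □

## 3 The crossing rule and its proof

We begin with the lower bounds.

**Lemma 3.1.** *We have $\mu_i(s)\ge(s-1)(m-i+1)$ and $\mu(s)\ge(s-1)(m-n+s)$.*

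*Proof.* Put $t=s-1$ and $j=i+t-1$. The matrices of rank less than $i$ in $\mathbb R^{m\times j}$ form an algebraic cone of codimension $t(m-i+1)$. A generic subspace of that dimension meets the cone only at $0$. Appending $n-j$ zero columns gives a space $\mathcal V_0$ whose nonzero members satisfy $\sigma_i>0=\sigma_{i+t}$. This proves the first bound.

Now take $i=n-t$ and let $0\ne B\in\mathcal V_0$. The first $n-1$ columns of $B$ have nullity at most $t-1$. Hence, for $1\le a\le n-t$, its first $a+t-1$ columns have rank at least $a$. By compactness, their $a$-th singular value is at least $\delta\|B\|$, with $0<\delta<1$ independent of $a$ and $B$.

Let $R=\operatorname{Diag}(\tau,\tau^2,\dots,\tau^n)$ with $0<\tau<\delta$. Then

$$\sigma_a(BR)\ge\delta\tau^{a+t-1}\|B\|>\tau^{a+t}\|B\|\ge\sigma_{a+t}(BR).$$

So no nonzero member of $\mathcal V_0R$ has a singular value of multiplicity $s$ or more. □

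Let $\mathcal V\subset\mathbb R^{m\times n}$ be a subspace and let $\xi$ be the tautological line bundle on $\mathbb P(\mathcal V)$. An odd continuous map from the unit sphere of $\mathcal V$ to $\mathbb R^{m\times n}$ defines a bundle map $\mathbb R^n\to m\xi$. In particular, the inclusion does. Put

$$U_l:=\{[A]\in\mathbb P(\mathcal V):\sigma_l(A)>\sigma_{l+1}(A)\}.$$

Over $U_l$, let $S_l$ be the bundle spanned by the last $n-l$ right singular vectors. Let $Q_l\subset m\xi$ be the orthogonal complement of the image of $S_l^\perp$. Then

$$Q_l\oplus\mathbb R^n\cong m\xi\oplus S_l,\qquad \operatorname{rank}Q_l=m-l. \tag{3.1}$$

**Lemma 3.2.** *Let $1\le l\le n$.*

(i) *In $MU^*(U_l)$ we have $\Lambda y^{m+n-2l+1}=0$.*

(ii) *Let $\rho>n-l$ be a power of two dividing $m$ and $h$. If $h>m-l$ and $\binom mh$ is odd, then $w_1(\xi)^h=0$ in $H^*(U_l;\mathbb F_2)$.*

*Proof.* (i) Put $p=n-l$, $q=m-l$ and $c_b=c_b(S_l\otimes\mathbb C)$. By (3.1), we have $c(Q_l\otimes\mathbb C)=(1+y)^mc(S_l\otimes\mathbb C)$. Therefore

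$$\sum_{b=0}^p\binom m{j-b}y^{j-b}c_b=0\qquad(j>q). \tag{3.2}$$

For $j=q+1+r$ with $0\le r\le p$, multiply (3.2) by

$$(-1)^r\binom pr\frac{\Lambda}{j\binom{m+p}j}\,y^{p-r},$$

and add the results. The numerical factors are integers, as one sees by expanding the integrand in $1/\big(j\binom{m+p}j\big)=\int_0^1\tau^{j-1}(1-\tau)^{m+p-j}\,d\tau$.

With $(a)_b$ denoting the falling factorial,

$$\frac{\binom m{j-b}}{j\binom{m+p}j}=\frac{(j)_b\,(m+p-j)_{p-b}}{j\,(m+p)_p}.$$

For $b\ge1$, this is a polynomial in $j$ of degree less than $p$. For $b=0$, it is $1/j$ plus such a polynomial. A $p$-th difference annihilates these polynomials. What remains is $y^{p+q+1}$ times the integer

$$\Lambda\sum_{r=0}^p\frac{(-1)^r\binom pr}{q+1+r}=\frac{\Lambda}{(q+1)\binom{p+q+1}p}.$$

This integer divides $\Lambda$, and (i) follows.

(ii) The identity (3.2) also holds for Stiefel–Whitney classes, with $w_1(\xi)$ and $w_b(S_l)$ in place of $y$ and $c_b$. Take $j=h$. By Lemma 2.1(ii), only the coefficient with $b=0$ is odd. □

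The next lemma is the main step.

**Lemma 3.3.** *Let $1\le t<n$, and write $t=2k+\varepsilon$ with $\varepsilon\in\{0,1\}$. Suppose that $\dim\mathcal V=2K$ and that $\sigma_{n-t}(A)>\sigma_n(A)$ for every nonzero $A\in\mathcal V$. Put $M=\lceil m/2\rceil$ and $N=\lfloor n/2\rfloor$. On*

$$\mathcal X=\mathbb P(\mathcal V)\times(\mathbb{CP}^{2N+1})^k\times(\mathbb{RP}^{2N+1})^\varepsilon,$$

*define*

$$\mathbf e:=\prod_{a\le b}(z_a+_Fz_b)\prod_{a<b}(z_a-_Fz_b)\prod_a z_a^2(z_a+_Fy)^{2M}\cdot\Big[x(x+_Fy)^M\prod_a(z_a+_Fx)\Big]^\varepsilon .$$

*Then*

$$2\Lambda\,y^{2t}\prod_a[2](z_a)\cdot\mathbf e=0\quad\text{in }MU^*(\mathcal X). \tag{3.3}$$

*Proof.* *Step 1: a section with Euler class $\mathbf e$.* Put

$$B(A):=A\big(A^TA-\sigma_n(A)^2I\big).$$

This map is odd and continuous. The kernel of $B(A)$ is the right singular subspace of $A$ belonging to $\sigma_n(A)$. Its dimension therefore lies between $1$ and $t$.

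Extend the associated bundle map $\mathbb R^n\to m\xi$ to

$$\beta:\mathbb R^{2N+2}\longrightarrow W:=2M\xi\oplus\mathbb R^2$$

by mapping the one or two new coordinates injectively into $\mathbb R^2$. This does not change the kernel.

At a point $([A],[\mathbf z_1],\dots,[\mathbf z_k],[\mathbf v])$ of $\mathcal X$, consider the quantities

$$\mathbf z_a^T\mathbf z_b\ \ (a\le b),\qquad \mathbf z_a^T\bar{\mathbf z}_b\ \ (a<b),\qquad \beta\mathbf z_a,\qquad \beta\mathbf v,\qquad \mathbf z_a^T\mathbf v,$$

omitting those that involve $\mathbf v$ if $\varepsilon=0$. They form a section $\Phi$ of a complex vector bundle. Here $\beta\mathbf v$ takes values in $\lambda\otimes W\cong M(\lambda_{\mathbb C}\otimes\xi_{\mathbb C})\oplus\lambda_{\mathbb C}$. The Euler class of the whole bundle is $\mathbf e$.

At a zero of $\Phi$, the $t$ vectors $\operatorname{Re}\mathbf z_a$, $\operatorname{Im}\mathbf z_a$, $\mathbf v$ are nonzero, pairwise orthogonal, and contained in $\ker\beta$.

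*Step 2: localization.* At such a zero, $\dim\ker\beta=t$. Hence $[A]\in U_{n-t}$ and $\ker\beta=S_{n-t}=:S$. If $\Phi$ has no zeros, then $\mathbf e=0$ and we are done.

Otherwise, choose a compact manifold neighborhood $T$ of the zero set that lies over $U_{n-t}$. Take it so small that real parts followed by orthogonal projection give an isomorphism of real bundles

$$H_1^*\oplus\dots\oplus H_k^*\oplus\varepsilon\lambda\cong S\quad\text{over }T. \tag{3.4}$$

The section $\Phi$ defines a relative Euler class $\tilde{\mathbf e}\in MU^*(T,\partial T)$, whose extension by zero is $\mathbf e$. It suffices to prove (3.3) for $\tilde{\mathbf e}$.

Over $T$, the map $\beta$ is injective on $S^\perp\subset\mathbb R^{2N+2}$. Let $Q$ be the orthogonal complement of $\beta(S^\perp)$ in $W$. With $q:=2M-2N$, we have

$$Q\oplus\mathbb R^{2N+2}\cong W\oplus S,\qquad \operatorname{rank}Q=q+t. \tag{3.5}$$

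Moreover, $\beta$ maps $S$ into $Q$, and $\beta|_S$ is nowhere injective.

*Step 3: a tower over which $S$ embeds in $Q$.* Let $T_0\to T$ be the sphere bundle of $(q+1)\xi_{\mathbb C}$. Since $q\ge m-n$, Lemma 3.2(i) gives $\Lambda y^{2t}\cdot y^{q+1}=0$ on $T$. By Lemma 2.2(i), the kernel of the pullback to $T_0$ is annihilated by $\Lambda y^{2t}$. On $T_0$ we have $y^{q+1}=0$.

For $j=1,\dots,k$, suppose that $H_1^*,\dots,H_{j-1}^*$ have been embedded orthogonally in $Q$ over $T_{j-1}$. Let $Q'$ be their orthogonal complement. Let $S'$ be the sum of the remaining summands in (3.4). Then $\operatorname{rank}Q'=q+\operatorname{rank}S'$, and (3.5) gives

$$c(Q'_{\mathbb C})=(1+y)^{2M}c(S'_{\mathbb C}).$$

Write $\chi_E(\zeta):=\sum_bc_b(E)\zeta^{\operatorname{rank}E-b}$. Because $y^{q+1}=0$,

$$\chi_{Q'_{\mathbb C}}(\zeta)=\chi_{S'_{\mathbb C}}(\zeta)\sum_{b=0}^q\binom{2M}by^b\zeta^{q-b}.$$

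The line bundle $H_j^*$ is a summand of $S'_{\mathbb C}$, so both sides vanish at $\zeta=-\iota(z_j)$. By the splitting principle, $e(H_j\otimes Q'_{\mathbb C})$ is a unit times $\chi_{Q'_{\mathbb C}}(-\iota(z_j))$. It therefore vanishes.

Let $T_j\to T_{j-1}$ be the bundle of isometric embeddings $H_j^*\to Q'$. By Lemma 2.2(ii), the kernel of this pullback is annihilated by $[2](z_j)$.

If $\varepsilon=0$, put $\hat T=T_k$. If $\varepsilon=1$, let $Q''$ be the complement of $H_1^*\oplus\dots\oplus H_k^*$ in $Q$ over $T_k$. Let $\hat T\to T_k$ be the sphere bundle of $G:=\lambda\otimes Q''$. Tensoring (3.5) with $\lambda$ gives

$$G\oplus\bigoplus_a(\lambda\otimes H_a^*)\oplus(2N+2)\lambda\ \cong\ (\lambda\otimes W)\oplus\bigoplus_a(\lambda\otimes H_a^*)\oplus\mathbb R .$$

All summands other than $G$ and $\mathbb R$ are complex. By Lemma 2.2(iii), the kernel of this last pullback is annihilated by $2$.

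Altogether, $2\Lambda y^{2t}\prod_a[2](z_a)$ annihilates the kernel of $MU^*(T,\partial T)\to MU^*(\hat T,\partial\hat T)$.

*Step 4: the class $\tilde{\mathbf e}$ lies in that kernel.* Over $\hat T$ there is an injective bundle map $C:S\to Q$. Extend it by zero on $S^\perp$, and put $\beta_\tau:=\beta-\tau C$ for $0\le\tau\le1$.

For $\tau>0$, the restriction $\beta_\tau|_S$ is nonzero at every point, because $\tau C$ is injective and $\beta|_S$ is not. Also, $\beta_\tau$ maps $S$ into $Q$ and maps $S^\perp$ injectively into $Q^\perp$. Hence $\dim\ker\beta_\tau<t$.

By Step 1, the section obtained from $\Phi$ by replacing $\beta$ with $\beta_\tau$ has no zero for $\tau>0$. For $\tau=0$ it has no zero on $\partial\hat T$. Thus $\tilde{\mathbf e}$ pulls back to zero on $(\hat T,\partial\hat T)$, and (3.3) follows. □

We can now prove the crossing rule.

**Theorem 3.1.** *Let $2\le s\le n\le m$. Suppose that $s$ is odd and $n\ge s+3$, or that $n\ge20sL$. Then*

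$$(s-1)(m-n+s)\le\mu(s)\le\mu_{n-s+1}(s)\le(s-1)(m-n+s+90L).$$

*In particular, every subspace of dimension greater than the right-hand side contains a nonzero matrix whose $s$ smallest singular values coincide.*

*Proof.* The first inequality is Lemma 3.1, and the second holds by definition.

For the third, put $t=s-1=2k+\varepsilon$. Take a space of dimension $d\ge2$ whose nonzero members satisfy $\sigma_{n-t}>\sigma_n$. Apply Lemma 3.3 to a subspace of dimension $2K$, where $K=\lfloor d/2\rfloor$. Under either hypothesis, $N\ge k+2+\varepsilon$.

Multiply (3.3) by $\prod_a[2](z_a)(z_a+_Fx)^\varepsilon$ and apply Lemma 2.4, with $N+1$ in place of $N$. Write $\theta_a=\theta(z_a)$ and

$$\phi(\theta):=\theta^2(\theta-x^2)^{1+\varepsilon}\big(\theta-(x+y)^2\big)(\theta-y^2)^{M+1}=\sum_j\phi_j\theta^j .$$

By Lemma 2.3,

$$[2](z)^3\,z^2\,(z+_Fy)^{2M}(z+_Fx)^{2\varepsilon}\simeq\theta'(z)\,\phi(\theta(z)).$$

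We conclude that

$$2\Lambda y^{2t}\big[x(x-y)^M\big]^\varepsilon\prod_{a<b}(\theta_a-\theta_b)\prod_a\theta'(z_a)\phi(\theta_a)\ \in\ (y^K,\varepsilon x^{N+1},z_1^{2N+2},\dots,z_k^{2N+2}). \tag{3.6}$$

For $j\le N$, the $D$-linear functional $f\mapsto\operatorname{Res}_{z=0}f(z)\theta(z)^{-j-1}$ vanishes on multiples of $z^{2N+2}$. It sends $\theta'\theta^i$ to $2$ if $i=j$, and to $0$ otherwise. Apply it to (3.6) in each variable $z_a$, with $j=N+1-a$. Since $\prod_{a<b}(\theta_a-\theta_b)=\det[\theta_a^{k-b}]$, we obtain

$$\big[x(x-y)^M\big]^\varepsilon\,\Psi\in(y^K,\varepsilon x^{N+1}),\qquad \Psi:=2^{k+1}\Lambda y^{2t}\det\big[\phi_{N+1-k+b-a}\big]_{a,b=1}^k. \tag{3.7}$$

The determinant is $1$ when $k=0$. The polynomial $\Psi\in\mathbb Z[x,y]$ is homogeneous of degree

$$g=2t+2k(M-N+k+4+\varepsilon),$$

and its degree in $x$ is at most $\gamma=6k$.

At $x=0$ we have $\phi(\theta)=\theta^{3+\varepsilon}(\theta-y^2)^{M+2}$. So the coefficient of $y^g$ in $\Psi$ is

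$$\pm2^{k+1}\Lambda\det\left[\binom{M+2}{N-k-2-\varepsilon+b-a}\right]_{a,b=1}^k.$$

Note that $M+2+k\le M+N\le2m$. By Lemma 2.1(iii), this coefficient has valuation at most $v:=(k+1)(L+1)$.

If $\varepsilon=0$, Lemma 2.5(i) gives $K\le g+2v\le g+3tL$.

If $\varepsilon=1$, then $s$ is even, so $n\ge20sL$. The element $x$ is not a zero divisor modulo $y^K$, and so (3.7) gives $(x-y)^M\Psi\in(x^N,y^K)$. Choose a power of two $\rho$ with $5tL<\rho\le10tL$. Then $\rho\le N$. In the notation of Lemma 2.5(ii), we have $h\le2m$ and

$$\gamma+2v+2\nu\binom h\alpha\le 8k+2+(2k+4)L\le(6k+5)L<\rho.$$

Hence $K<M-N+g+40tL$.

In both cases,

$$K\le t(M-N)+2k(k+5)+2t+40tL.$$

Since $2(M-N)\le m-n+2$ and $2k\le t$, it follows that

$$d\le2K+1\le t(m-n+t+17+80L)\le t(m-n+s+90L).\qquad\square$$

The next theorem covers all sizes, at the price of a weaker error term.

**Theorem 3.2.** *Let $2\le s\le n\le m$, and put $\eta:=L/(m-n+s)$.*

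(i) *We have $\mu_{n-s+1}(s)\le(s+3)(m-n+s+92L)$. In particular, if $m=n$, both $\mu(s)$ and $\mu_{n-s+1}(s)$ equal $s^2+O(s\log n)$.*

(ii) *If $\eta\le1$, both $\mu(s)$ and $\mu_{n-s+1}(s)$ equal $\big(1+O(\sqrt\eta)\big)(s-1)(m-n+s)$.*

*The implied constants are absolute.*

*Proof.* The lower bounds come from Lemma 3.1.

(i) The number $\mu_{n-s+1}(s)$ is nondecreasing in $s$. If $n\ge s+4$, apply Theorem 3.1 to whichever of $s$ and $s+1$ is odd. If $n\le s+3$, use the trivial bound $mn\le(s+3)(m-n+s+3)$.

(ii) If $s\ge\eta^{-1/2}$, use (i). If $n\ge20sL$, use Theorem 3.1. It remains to treat the case $s<\eta^{-1/2}$ and $n<20sL$.

Choose a power of two $\rho$ with $n\le\rho<2n$. Append zero rows until the number $h$ of rows is a multiple of $\rho$; then $h<m+2n$. If $\sigma_{n-s+1}>\sigma_n$ on $\mathcal V\setminus\{0\}$, the $s-1$ open sets $U_{n-s+1},\dots,U_{n-1}$ cover $\mathbb P(\mathcal V)$.

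By Lemma 3.2(ii), $w_1(\xi)^h$ vanishes on each of these sets. Hence $w_1(\xi)^{(s-1)h}=0$ on $\mathbb P(\mathcal V)$, and

$$\dim\mathcal V\le(s-1)(m+2n)\le(1+60s\eta)(s-1)(m-n+s).$$

Since $s\eta<\sqrt\eta$, this proves (ii). □

**Remark 3.1.** A logarithmic term cannot be avoided in Theorem 3.1. If $m=n$ is a power of two, the Radon–Hurwitz construction (see [1]) gives a space of dimension at least $2\log_2n$ consisting of scalar multiples of orthogonal matrices. Multiplying it by $\operatorname{Diag}(1,\dots,n)$ shows that $\mu(2)\ge2\log_2n$.

## 4 Crossings at a prescribed position

We first bound $\mu_\Gamma$ for an arbitrary pattern.

**Theorem 4.1.** *For every nonempty $\Gamma\subset\{1,\dots,n\}$,*

$$\mu_\Gamma\le2\sum_{l\in\Gamma}(m+n-2l+1+L).$$

*In particular,*

$$(s-1)(m-i+1)\le\mu_i(s)\le4(s-1)(m-i+1)+2(s-1)L.$$

*Proof.* Let $\dim\mathcal V=d$, and suppose that the sets $U_l$, $l\in\Gamma$, cover $\mathbb P(\mathcal V)$. Put $h=\sum_{l\in\Gamma}(m+n-2l+1)$. Multiplying the classes in Lemma 3.2(i) gives $\Lambda^{|\Gamma|}y^h=0$ in $MU^*(\mathbb{RP}^{d-1})$.

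The natural ring homomorphism to complex $K$-theory sends $y$ to $\pm(1-\xi_{\mathbb C})$. This element has order $2^{\lfloor(d-1)/2\rfloor}$ by [1], and $(1-\xi_{\mathbb C})^h=2^{h-1}(1-\xi_{\mathbb C})$. Hence $\lfloor(d-1)/2\rfloor\le|\Gamma|L+h-1$, which gives the first assertion.

The second follows from Lemma 3.1, since $m+n-2l+1\le2(m-i+1)$ for $l\ge i$. □

The lower bound is exact for infinitely many sizes.

**Theorem 4.2.** *Suppose that some power of two greater than $n-i$ divides both $m$ and $i-1$, and that $\binom m{i-1}$ is odd. Then*

$$\mu_i(s)=(s-1)(m-i+1)\qquad(2\le s\le n-i+1).$$

*In particular, if $s\ge2$ is a power of two and $m=n$ is an odd multiple of $s$, then $\mu(s)=s(s-1)$.*

*Proof.* Lemma 3.2(ii) applies with $h=m-i+1$ to each of $U_i,\dots,U_{i+s-2}$. If these sets cover $\mathbb P(\mathcal V)$, then $w_1(\xi)^{(s-1)h}=0$, and so $\dim\mathcal V\le(s-1)h$. Lemma 3.1 gives equality.

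For the last assertion, take $i=n-s+1$ and note that $\binom ns$ is odd. Then use $s(s-1)\le\mu(s)\le\mu_i(s)$. □

For double singular values, the lower bound is sharp up to a logarithmic term at every position and for all sizes.

**Theorem 4.3.** *For $1\le i<n$,*

$$m-i+1\le\mu_i(2)\le\min\{m,\ m-i+33L\}.$$

*Proof.* Let $\dim\mathcal V=d$, and suppose that $U_i=\mathbb P(\mathcal V)$.

We first show that $d\le m$, by the argument familiar for spaces of constant rank (cf. [16]). Put $E=S_i^\perp$. Then $E$ is a summand of $\mathbb R^n$, and $E\otimes\xi$ is a summand of $\mathbb R^m$. If $d>m$, the two Whitney product identities hold in the untruncated ring $\mathbb F_2[w_1(\xi)]$. They force $w(E)=w(E\otimes\xi)=1$. But $w(E)=1$ implies $w_i(E\otimes\xi)=w_1(\xi)^i\ne0$, a contradiction.

Now put $q=m-i$, and choose a power of two $\rho$ with $2L\le\rho<4L$. Suppose that $d\ge q+8\rho+3$. By [1], the group $\widetilde{KO}(\mathbb{RP}^{d-1})$ is cyclic, generated by $\xi-1$, and its order is divisible by $2^{\lfloor(d-1)/2\rfloor}$. In particular, its order is divisible by $2^{\rho/2}$.

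Let $G$ be a real bundle of rank $p\le q$ on $\mathbb P(\mathcal V)$, stably equivalent to $j\xi$. We claim that

$$j\equiv j_0\pmod{2^{\rho/2}}\quad\text{for some }j_0\text{ with }-2\rho<j_0<q+6\rho. \tag{4.1}$$

To see this, add to $j$ a large multiple of the order of $\xi-1$, so that $j\xi\cong G\oplus\mathbb R^{j-p}$ and $j-p\ge2\rho$. Put

$$M=\lceil j/2\rceil,\qquad N=\lfloor(j-p)/2\rfloor,\qquad K=\lfloor d/2\rfloor.$$

There is an injective bundle map $\mathbb R^{2N}\to2M\xi$. It gives a nowhere vanishing section of $M(\lambda_{\mathbb C}\otimes\xi_{\mathbb C})$ over $\mathbb{RP}^{2K-1}\times\mathbb{RP}^{2N-1}$. By Lemmas 2.3 and 2.4, $(x-y)^M\in(x^N,y^K)$.

Since $K\ge M-N+4\rho$, Lemma 2.5(ii) with $\Psi=1$ forces $\nu\binom h\alpha\ge\rho/2$. By Lemma 2.1(i), $2^{\rho/2}$ divides $h-r$ for some $r$ with

$$0\le r\le h-\alpha-1<q/2+3\rho.$$

As $-2\rho<j-2h\le0$, the number $j_0=j-2(h-r)$ satisfies (4.1).

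Apply (4.1) to $Q_i$ and to $S_i$. By (3.1), $m$ is congruent modulo $2^{\rho/2}$ to an integer $\delta$ with $|\delta|<q+8\rho<d\le m$. This is impossible, because $0<m-\delta<2m\le2^{\rho/2}$.

Hence $d\le q+8\rho+2\le m-i+33L$. The lower bound is Lemma 3.1. □

A space whose nonzero members all have rank $i<n$ satisfies $\sigma_i>\sigma_{i+1}$, and for $s=2$ the first construction in Lemma 3.1 has constant rank $i$. Thus Theorem 4.3 also shows that the largest real space of $m\times n$ matrices of constant rank $i$, the problem studied in [14, 16], has dimension $m-i+O(\log m)$.

## 5 Consequences for the inverse singular value problem

We now show that the dimensions found above are thresholds for the affine families (1.1).

**Theorem 5.1.** *Let $\Gamma\subset\{1,\dots,n\}$ be nonempty.*

(i) *If $d\ge\mu_\Gamma$, then for almost every $(A_0,\dots,A_d)$, some matrix $A(\mathbf c)$ has pattern exactly $\Gamma$.*

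(ii) *If $d<\mu_\Gamma$, then for a nonempty open set of tuples $(A_0,\dots,A_d)$, the ISVP has no solution for any data whose pattern contains $\Gamma$.*

(iii) *If $d<\mu(s)$, then for a nonempty open set of tuples, the ISVP has no solution for any data containing a value of multiplicity $s$ or more.*

*Proof.* For (ii) and (iii), choose linearly independent $A_0,\dots,A_d$ in an extremal subspace. The required strict inequalities hold for $\sum_{j=0}^dc_jA_j$ on the compact unit sphere of $\mathbb R^{d+1}$. They therefore survive small perturbations of the $A_j$.

For (i), we use a local normal form. Let $\Sigma$ be a rectangular diagonal matrix of rank $p$ with nonnegative, nonincreasing diagonal. Let $\mathcal N$ consist of the block diagonal matrices having one symmetric block for each distinct positive singular value, followed by an arbitrary $(m-p)\times(n-p)$ block.

The space $\mathcal N$ is the orthogonal complement of $\{X\Sigma-\Sigma Y:X,Y\text{ skew-symmetric}\}$. By the inverse function theorem, there is a submersion $B\mapsto Z(B)\in\mathcal N$ near $\Sigma$, with $Z(\Sigma)=0$, such that $B$ and $\Sigma+Z(B)$ have the same singular values.

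Let $\mathcal N_0\subset\mathcal N$ consist of the matrices whose symmetric blocks are scalar and whose last block is zero. Near $\Sigma$, the pattern of $B$ depends only on $Z(B)$ modulo $\mathcal N_0$. It equals the pattern of $\Sigma$ exactly when $Z(B)\in\mathcal N_0$. In particular, the matrices with any fixed pattern $\Gamma'$ form a submanifold $\mathcal M_{\Gamma'}$, invariant under multiplication by nonzero scalars.

By the parametric transversality theorem, for almost every tuple, both maps

$$\mathbf c\mapsto A(\mathbf c)\quad(\mathbf c\in\mathbb R^d),\qquad \mathbf c\mapsto\sum_{j=1}^dc_jA_j\quad(\mathbf c\ne\mathbf 0)$$

are transversal to every $\mathcal M_{\Gamma'}$. Fix such a tuple.

Since $d+1>\mu_\Gamma$, some nontrivial combination $\sum_{j=0}^dc_jA_j$, possibly the zero matrix, lies in some $\mathcal M_{\Gamma'}$ with $\Gamma'\supset\Gamma$. If $c_0=0$, transversality of the second map gives another such combination with $c_0\ne0$. After scaling, $A(\mathbf c)\in\mathcal M_{\Gamma'}$ for some $\mathbf c$.

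Use the normal form at this matrix. By transversality of the first map, the class of $Z(A(\cdot))$ covers a neighborhood of $0$ in $\mathcal N/\mathcal N_0$. That neighborhood contains the class of a diagonal perturbation which destroys exactly the equalities in $\Gamma'\setminus\Gamma$. This proves (i). □

Part (i) gives the exact pattern. In particular, when $n\notin\Gamma$, the multiple singular values obtained are positive.

**Example 5.1.** Consider Chu's square problem, $d=m=n$. By Theorem 3.2(i), $\mu_{n-s+1}(s)\le(s+47L)^2$. Hence almost every family contains a nonsingular matrix whose $s$ smallest singular values coincide, provided that

$$2\le s\le\sqrt n-47\log_2(2n).$$

If $s(s-1)>n$, there is an open set of families that contain no singular value of multiplicity $s$ at all. The codimension alone would suggest multiplicities up to about $\sqrt{2n}$.

**Example 5.2.** A fourfold singular value has codimension $9$. By Theorem 4.2, the number of parameters needed to make the four smallest singular values coincide in almost every family is exactly $12$ for $12\times12$ matrices. It is exactly $24$ for $12\times8$ matrices.

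**Example 5.3.** The data (1.2) have pattern $\Gamma=\{1,\dots,s-1\}\cup\{n-r+1,\dots,n\}$. Matrices of nullity at least $r$ have codimension $r(m-n+r)$. Together with Lemma 3.1 and Theorem 4.1, this gives

$$\max\{(s-1)m,\ r(m-n+r)\}\le\mu_\Gamma\le4(s-1)m+2r(m-n+r)+2(s+r-1)L.$$

In particular, when $d=n$ and $s\ge3$, there is an open set of families for which no data of the form (1.2) are attainable.

## 6 Conclusions

The largest real linear family of $m\times n$ matrices without a singular value of multiplicity $s$ or more has dimension asymptotic to $(s-1)(m-n+s)$, as $(m-n+s)/\log m\to\infty$. The same quantity governs when almost every affine family contains a matrix whose $s$ smallest singular values coincide.

Two gaps remain. First, for $m>n$ we have proved the error term $O(s\log m)$ in general only under the hypotheses of Theorem 3.1. Outside them, Theorem 3.2 gives a weaker error. Second, for $s\ge3$ and a general position $i$, our bounds on $\mu_i(s)$ differ by a factor of up to $4$, apart from the logarithmic term. Theorems 3.1, 4.2 and 4.3 suggest that $\mu_i(s)=(s-1)(m-i+1)+O(s\log m)$ always holds, but we have not proved this.

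Finally, our existence results concern patterns of multiplicities. They do not prescribe the numerical values of the singular values, and their proofs do not provide an algorithm.
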